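\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Fast RoPE Attention:\\ Treating Position Matrices as Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention is the most expensive part of a transformer on long inputs, and it is commonly
combined with Rotary Position Embedding (RoPE). [Alman and Song, 2025] showed that a
general form of RoPE attention with bounded entries can be approximated in almost linear
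time. Their proof splits the position matrices into single entries, develops an algebra
of rescaled Toeplitz matrices, and imports both an optimal polynomial approximation of
the exponential and an earlier error analysis.

We prove their theorem in about a page, citing only the Fast Fourier Transform. The idea
is to expand in the query and key coordinates alone, leaving the position matrices inside
the coefficients. The structure of these matrices then plays no role. The shorter proof
thus also removes their sparsity assumption: it only needs the attention scores to be
bounded.
\end{abstract}

\section{Introduction}

Large language models are built on the transformer architecture~\cite{vsp17}, whose
attention layer compares each of $n$ tokens with every other one. Done directly, this
takes quadratic time, so it is important to understand when one can do better, and why.

{\bf Attention Computation.}
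For queries, keys and values $Q,K,V\in\R^{n\times d}$, attention exponentiates each entry
of $QK^\top/d$, scales the rows to sum to $1$, and multiplies by $V$. Alman and
Song~\cite{as23} approximate the result to error $1/\poly(n)$ in time $n^{1+o(1)}$ when
$d=O(\log n)$ and the input entries have magnitude $o(\sqrt{\log n})$.

{\bf RoPE: Rotary Position Embedding.}
RoPE~\cite{rope24} places a matrix $W_{i-j}$ between query $i$ and key $j$. In its
original form, $W_t$ is block diagonal, and its $2\times2$ blocks are rotations by angles
proportional to $t$. Then $W_{i-j}=W_iW_j^\top$, so rotating the queries and keys in
advance, as in~\cite{rope24}, leaves an ordinary attention problem.

{\bf Formulation of RoPE Attention.}
Alman and Song~\cite{as25} solve a more general problem, in which the matrices $W_t$ need
not be related to each other and this shortcut is unavailable.

\begin{definition}[$\mathsf{ARAttC}$, \cite{as25}]\label{def:problem}
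The input consists of an accuracy $\epsilon>0$, matrices $Q,K,V\in[-B,B]^{n\times d}$,
and a matrix $W_t\in[-1,1]^{d\times d}$ for each integer offset $|t|<n$. All the $W_t$
vanish outside one set $S\subseteq[d]\times[d]$ of size $O(d)$. For $i,j\in[n]$, put
\begin{align}\label{eq:scores}
M_{i,j}:=Q_{i,*}W_{i-j}K_{j,*}^\top/d,\qquad
A_{i,j}:=\exp(M_{i,j}),\qquad
D:=\diag(A{\bf 1}_n).
\end{align}
We call the $M_{i,j}$ the scores. The task is to find $T\in\R^{n\times d}$ with
$\|T-D^{-1}AV\|_\infty\le\epsilon$, where $\|\cdot\|_\infty$ is the largest absolute
value of an entry.
\end{definition}

\begin{remark}\label{rem:norm}
The display in \cite[Definition 1.1]{as25} divides by $\sqrt d$. We read this as a
misprint for $d$: the remark following it says that the factor is $1/d$, the proof there
needs scores of size $o(\log n)$, and the restatement of the definition in~\cite{chl24}
has $1/d$. Theorem~\ref{thm:general} below does not depend on this convention, and
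Appendix~\ref{sec:hard} shows what the literal reading would entail.
\end{remark}

{\bf Our Results.}
We give a short, self-contained proof of the main theorem of~\cite{as25}.

\begin{theorem}[main result, Theorem 1.3 of \cite{as25}]\label{thm:main}
For $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\epsilon=1/\poly(n)$, the problem
$\mathsf{ARAttC}$ can be solved in time $n^{1+o(1)}$.
\end{theorem}

The proof uses the assumptions on $Q$, $K$ and $W_t$ only to bound the scores, so it
gives more.

\begin{theorem}[arbitrary position matrices]\label{thm:general}
Let $d=O(\log n)$, $\epsilon=1/\poly(n)$, $0<B\le\poly(n)$ and $0<R=o(\log n)$. Given
any real matrices $Q,K,V,W_t$ with $\|M\|_\infty\le R$ and $\|V\|_\infty\le B$, one can
deterministically compute $T$ with $\|T-D^{-1}AV\|_\infty\le\epsilon$ in time
$n^{1+o(1)}$.
\end{theorem}

Theorem~\ref{thm:main} is the case $R=1+|S|B^2/d=o(\log n)$, since each score is then a
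sum of $|S|$ terms of magnitude at most $B^2/d$. Theorem~\ref{thm:general} also covers
dense matrices $W_t$ of spectral norm $O(1)$, such as arbitrary orthogonal matrices, with
the same entry bound $B=o(\sqrt{\log n})$. Indeed, their scores are $O(B^2)$ by the
Cauchy--Schwarz inequality.

{\bf Technique Overview: The Prior Proof.}
The plan of~\cite{as25}, which we keep, is to replace $\exp$ by a polynomial $P$ of degree
$g=o(\log n)$ and then use the Fast Fourier Transform (FFT). It is carried out there in
five steps.
\begin{enumerate}
\item Obtain $P$ from the optimal-degree approximation theorem of Aggarwal and
Alman~\cite{aa22}.
\item Split each $W_t$ into one-entry matrices, and so write $M$ as a sum of $|S|$
\emph{rescaled Toeplitz} matrices (diagonal times Toeplitz times diagonal).
\item Prove that rescaled Toeplitz matrices are closed under entry-wise products.
\item Expand $P$ with the $|S|$ summands as variables, and apply step 3 repeatedly to
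each of the $\binom{|S|+g}{g}$ monomials.
\item Appeal to the error analysis of~\cite{as23}.
\end{enumerate}
Step 4 relies on sparsity. For $d=\Theta(\log n)$, $|S|=d^2$ and
$\epsilon=n^{-\Theta(1)}$, the degree is $\Omega(\log n/\log\log n)$, and there are at
least $(d^2/g)^g=n^{\Omega(1)}$ monomials.

{\bf Technique Overview: Position Matrices as Coefficients.}
We take the $2d$ coordinates of a query $x$ and a key $y$ as the variables instead. For
each fixed offset $t$,
\begin{align*}
P(xW_ty^\top/d)=\sum_{\alpha,\beta}c_{\alpha,\beta}(t)\,x^\alpha y^\beta
\end{align*}
is a polynomial with $n^{o(1)}$ monomials. Its coefficients depend on $W_t$ in a
complicated way, but we never need to know how, because the FFT can convolve with
\emph{any} sequence $t\mapsto c_{\alpha,\beta}(t)$. This identity replaces steps 2--4. It
exhibits the Toeplitz structure directly, with no support set, no decomposition of $M$
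and no closure property. For step 1 the Taylor polynomial is enough, by a one-line
estimate. For step 5 we center the values at the true answer, which handles the numerator
and the denominator in a single inequality.

Some form of fast convolution has to remain. As observed in~\cite{as25}, the case $d=1$,
$Q=K={\bf 1}_n$ already makes $M$ an arbitrary bounded Toeplitz matrix.

{\bf Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:preli} records two
elementary tools. Section~\ref{sec:poly} treats attention with a polynomial in place of
$\exp$. Section~\ref{sec:exp} completes the proof, and Section~\ref{sec:conclusion}
concludes.

\section{Related Work}\label{sec:related}

{\bf Polynomial Method for Attention.}
The closest work is~\cite{as25}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know. The work on RoPE gradients in~\cite{chl24} quotes
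that theorem as a lemma. We follow~\cite{as23} in controlling the output through the
entry-wise relative error of $A$. Truncating the Taylor series to get monomial features
is an old idea. It was used for the Gaussian kernel in~\cite{ydgd03,cks11}, and for
attention without position matrices in~\cite{kwh23,sm26}.

{\bf Fast Fourier Transform for Attention.}
Luo et al.~\cite{llc21} combine kernel features with the FFT when relative position
contributes a scalar bias to the score. Choromanski et al.~\cite{clc22} treat more
general masks in a similar way. In those settings the position gives a separate scalar
factor of $A_{i,j}$, whereas $W_{i-j}$ interacts with the query and the key. The shape of
our expansion, with an offset-dependent matrix between two feature vectors, is also
familiar from the translation operators of the fast multipole method~\cite{gr87}.

{\bf Hardness of Attention.}
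The lower bound in~\cite{as25} for $B=\Theta(\sqrt{\log n})$ is inherited
from~\cite{as23} by taking every $W_t$ to be the identity. Further hardness results for
ordinary attention appear in~\cite{kwh23,ghs25,hap26}.

\section{Preliminaries}\label{sec:preli}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:taylor} bounds the error of
the Taylor polynomial, and Section~\ref{sec:fft} recalls fast convolution.

\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, ${\bf 1}_n$ for the all-ones vector, and $Q_{i,*}$ for row
$i$ of $Q$. For $\alpha\in\mathbb{Z}_{\ge0}^d$, let $|\alpha|=\sum_k\alpha_k$ and
$x^\alpha=\prod_kx_k^{\alpha_k}$. The matrix $P(M)$ is obtained by applying $P$ to each
entry of $M$. As in~\cite{as23}, time is measured on a real RAM. Logarithms and the roots
of unity used by the FFT are assumed to be available.

\subsection{Taylor Approximation of Exponential}\label{sec:taylor}

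\begin{lemma}\label{lem:taylor}
Let $P(z)=\sum_{k=0}^g z^k/k!$. For all $\lambda\ge1$ and $z\in[-R,R]$,
\begin{align*}
|P(z)-e^z|\le\lambda^{-g}e^{(\lambda+1)R}\cdot e^z.
\end{align*}
\end{lemma}
\begin{proof}
The left side is at most
$\sum_{k>g}R^k/k!\le\lambda^{-g}\sum_{k>g}(\lambda R)^k/k!\le\lambda^{-g}e^{\lambda R}$,
and $1\le e^Re^z$.
\end{proof}

\subsection{Fast Convolution}\label{sec:fft}

\begin{fact}[FFT, \cite{ct65}]\label{fact:fft}
Given $u\in\R^n$ and real numbers $c(t)$ for $|t|<n$, all the sums
$\sum_{j=1}^nc(i-j)u_j$, $i\in[n]$, can be computed in $O(n\log n)$ total time.
\end{fact}

This is ordinary polynomial multiplication: the $i$-th sum is the coefficient of
$z^{n+i}$ in the product of $\sum_tc(t)z^{n+t}$ and $\sum_ju_jz^j$.

\section{How to Compute Polynomial Attention under RoPE}\label{sec:poly}

The computation in this section is exact, and it allows any real $Q$, $K$ and $W_t$.

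\begin{lemma}\label{lem:poly}
Let $M$ be as in Eq.~\eqref{eq:scores}. Given a polynomial $P$ of degree $g\ge1$ and a
vector $v\in\R^n$, one can compute $P(M)v$ in time
$e^{4\sqrt{dg}}\cdot\poly(d,g)\cdot n\log n$.
\end{lemma}
\begin{proof}
The number of $\alpha\in\mathbb{Z}_{\ge0}^d$ with $|\alpha|\le g$ is
\begin{align*}
r:=\binom{d+g}{g}=\sum_{k\ge0}\binom dk\binom gk
\le\sum_{k\ge0}\Big(\frac{(dg)^{k/2}}{k!}\Big)^2\le e^{2\sqrt{dg}},
\end{align*}
where we use, in order, Vandermonde's identity, $\binom mk\le m^k/k!$, and
$\sum_ka_k^2\le(\sum_ka_k)^2$ for $a_k\ge0$.

Let $x$ and $y$ be row vectors of $d$ variables each. For each of the $2n-1$ offsets $t$,
expand
\begin{align}\label{eq:expand}
P(xW_ty^\top/d)=\sum_{|\alpha|,|\beta|\le g}c_{\alpha,\beta}(t)\,x^\alpha y^\beta .
\end{align}
Horner's rule does this in $g$ rounds. Each round multiplies a polynomial with at most
$r^2$ terms by one with at most $d^2$ terms, adds a constant, and collects like terms. The
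time per offset is therefore $r^2\poly(d,g)$.

Substitute $x=Q_{i,*}$, $y=K_{j,*}$ and $t=i-j$ in Eq.~\eqref{eq:expand}, multiply by
$v_j$, and sum over $j$:
\begin{align*}
(P(M)v)_i=\sum_{|\alpha|,|\beta|\le g}(Q_{i,*})^\alpha
\sum_{j=1}^nc_{\alpha,\beta}(i-j)\cdot\underbrace{(K_{j,*})^\beta v_j}_{u_j}.
\end{align*}
For each of the $r^2$ pairs $(\alpha,\beta)$, we evaluate the monomials in $O(n(d+g))$
time, and Fact~\ref{fact:fft} gives the inner sums for all $i$ in $O(n\log n)$ time.
\end{proof}

\section{How to Pass from Polynomials to the Exponential}\label{sec:exp}

We now prove Theorem~\ref{thm:general}, and with it Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
{\bf Algorithm.} Set
\begin{align*}
\delta:=\frac{\epsilon}{2B+\epsilon},\qquad
\lambda:=2+\frac{\ln n}{R},\qquad
g:=\Big\lceil\frac{(\lambda+1)R+\ln(1/\delta)}{\ln\lambda}\Big\rceil .
\end{align*}
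Let $P$ be the degree-$g$ Taylor polynomial of $\exp$, and let $\wt A:=P(M)$. By
Lemma~\ref{lem:taylor} and the choice of $g$,
\begin{align}\label{eq:relative}
|\wt A_{i,j}-A_{i,j}|\le\delta A_{i,j}\qquad\text{for all }i,j\in[n].
\end{align}
Since $\delta<1$, the entries of $\wt A$ are positive. Compute $\wt A{\bf 1}_n$ and
$\wt AV$ by $d+1$ calls to Lemma~\ref{lem:poly}, and output
$T:=\diag(\wt A{\bf 1}_n)^{-1}\wt AV$.

{\bf Running time.} The numerator in the definition of $g$ equals
$\ln n+3R+\ln(1/\delta)=O(\log n)$. The denominator tends to infinity because
$R=o(\log n)$. Hence $g=o(\log n)$ and $\sqrt{dg}=o(\log n)$, so the $d+1$ calls take
$n^{1+o(1)}$ time.

{\bf Error.} Fix $i\in[n]$ and $\ell\in[d]$, and let $\mu:=(D^{-1}AV)_{i,\ell}$. This is
the average of the numbers $V_{j,\ell}$ with weights $A_{i,j}$, so $|\mu|\le B$ and
$\sum_jA_{i,j}(V_{j,\ell}-\mu)=0$. Therefore
\begin{align*}
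|T_{i,\ell}-\mu|
=\frac{|\sum_j\wt A_{i,j}(V_{j,\ell}-\mu)|}{\sum_j\wt A_{i,j}}
=\frac{|\sum_j(\wt A_{i,j}-A_{i,j})(V_{j,\ell}-\mu)|}{\sum_j\wt A_{i,j}}
\le\frac{2B\delta\sum_jA_{i,j}}{(1-\delta)\sum_jA_{i,j}}
=\epsilon,
\end{align*}
where the first step is the definition of $T$, the second subtracts the zero sum above,
the third uses Eq.~\eqref{eq:relative} and $|V_{j,\ell}-\mu|\le2B$, and the last is the
choice of $\delta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the position matrices are treated as coefficients, fast RoPE attention amounts to
truncating the Taylor series and performing one convolution per monomial. The proof never
looks inside these matrices, so it applies to any choice of them that keeps the scores
$o(\log n)$. Like the result of~\cite{as25}, ours is asymptotic, and we have not optimized
the $o(1)$ in the exponent or studied practical performance.

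\appendix
\section{Hardness and the Normalization Factor}\label{sec:hard}

This appendix supports Remark~\ref{rem:norm} and is not used in the proof above. If the
scores are divided by $\sqrt d$ instead of $d$, then Theorem~\ref{thm:general}, applied to
the matrices $\sqrt d\,W_t$, solves the problem whenever $B^2\sqrt d=o(\log n)$. We show
that covering every $B=o(\sqrt{\log n})$ under that convention would solve Orthogonal
Vectors in almost linear time. That problem asks whether two lists of vectors in
$\{0,1\}^d$ contain a pair, one from each list, with inner product zero.

Hardness at these parameters is known~\cite{as23,ghs25}. The argument below uses an idea
from~\cite{acss20,ag24}, which is to recover counts from kernel sums at several scales.

\begin{lemma}\label{lem:ov}
For $n\ge5$, Orthogonal Vectors on two lists of $n-1$ vectors reduces in $n\poly(d)$ time
to $d+1$ instances of $\mathsf{ARAttC}$ with all $W_t=I_d$, $\epsilon=16^{-d}n^{-3}$ and
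$B=\sqrt d$. If the scores are divided by $\sqrt d$, the same holds with $B=d^{1/4}$.
\end{lemma}
\begin{proof}
Call the lists $(a_i)$ and $(b_j)$, and append $a_n=b_n=0$. The polynomial
$F_i(z):=\sum_{j=1}^nz^{\langle a_i,b_j\rangle}$ has degree at most $d$. Its constant
term $F_i(0)$ is one more than the number of $j<n$ with $\langle a_i,b_j\rangle=0$, so it
suffices to find each $F_i(0)$.

For $k=0,\dots,d$, let $z_k:=(d+k)/(2d)\in[1/2,1]$. Take $Q_{i,*}=B\ln(z_k)a_i$ and
$K_{j,*}=Bb_j$, and let $V$ be zero except for $V_{n,1}=1$. Under either convention,
$A_{i,j}=z_k^{\langle a_i,b_j\rangle}$ and $(D^{-1}AV)_{i,1}=1/F_i(z_k)\ge1/n$. Hence
$1/T_{i,1}$ is within $2n^2\epsilon$ of $F_i(z_k)$. Lagrange interpolation gives
$F_i(0)=\sum_kw_kF_i(z_k)$ with $w_k=\prod_{l\ne k}(d+l)/(l-k)$, and
\begin{align*}
\sum_{k=0}^d|w_k|\le\sum_{k=0}^d\frac{(2d)^d}{k!\,(d-k)!}=\frac{(4d)^d}{d!}\le(4e)^d\le16^d.
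\end{align*}
We thus obtain the integer $F_i(0)$ with error at most $2/n<1/2$, which determines it.
\end{proof}

Let $d=C\log_2n$ for a constant $C$, so that $\epsilon=n^{-4C-3}$. Since
$d^{1/4}=o(\sqrt{\log n})$, Theorem~\ref{thm:main} with the factor $1/\sqrt d$ would solve
Orthogonal Vectors in time $n^{1+o(1)}$ for every $C$. We know of no such algorithm, and
we do not claim that version of the statement.

With the factor $1/d$, the lemma has exactly the parameters of the lower bound in
\cite[Theorem 1.4]{as25}. That bound assumes the Strong Exponential Time Hypothesis
($\mathsf{SETH}$). By~\cite{w05}, $\mathsf{SETH}$ implies that for every $q>0$ there is a
$C$ for which Orthogonal Vectors in dimension $C\log_2n$ has no $O(n^{2-q})$ time
algorithm. A recent preprint~\cite{o26} announces a refutation of the Exponential Time
Hypothesis, and hence of $\mathsf{SETH}$, so we have stated Lemma~\ref{lem:ov} as an
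unconditional reduction.

\end{document}
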